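# Learning Closed Horn Expressions by Renaming and Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the exact learning of first order definite Horn expressions from entailment, using membership and equivalence queries. Arias and Khardon proved that closed Horn expressions, which include the range restricted and the constrained ones, are learnable in this model. A short proof of their theorem is given through a simpler algorithm, which combines two examples by renaming variables and intersecting sets of atoms. Their query bounds are recovered, one of them in slightly sharper form. Their time bound is recovered when the subsumption tests that both algorithms perform are counted as single steps.

*Key Words:* exact learning, learning from entailment, Horn expressions, inductive logic programming, query complexity

## 1. INTRODUCTION

In learning from entailment, a learner must identify a hidden expression $T$ by asking which clauses follow from it and by proposing hypotheses. Angluin, Frazier and Pitt [1] learned propositional Horn expressions by keeping a list of examples and intersecting each new example with the first suitable entry. Frazier and Pitt [5] adapted the method to entailment. Khardon treated function-free first order expressions [6], by removing unnecessary objects from examples and pairing examples through bijections. He then treated range restricted expressions with function symbols [7].

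Arias and Khardon [3] extended these results to closed Horn expressions. They also replaced an exponential dependence on the number of terms in a clause by one on the number of variables. Their algorithm combines examples through least general generalisations, restricted by special matchings between terms. Much of their analysis, which runs to twenty-two lemmas, is needed to control these operations.

We obtain their main result [3, Theorem 4.1] from five short lemmas, using a different algorithm. The key fact is that once a counterexample has been minimised, *every* target clause that it violates uses the whole of its term structure. Intersections inherit this property. Consequently, examples need to be compared only when their terms agree up to renaming, and the terms of a stored example never change. The propositional argument then applies directly.

Several ingredients are borrowed. The list and the reasoning that bounds its length come from [1, 5], and pairing through bijections comes from [6]. The transformation $U(T)$, the closing of a counterexample under the hypothesis, and minimisation by generalising and dropping terms come from [3]. Our Lemma 4.2 is the counterpart of Lemmas 4.9–4.11 there. Our graph view of terms is a form of flattening [8], which is also used in [7]. No lemma of these papers is assumed.

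Section 2 fixes notation and Section 3 describes the algorithm. Section 4 contains the proof, and Section 5 compares the result with earlier ones.

## 2. PRELIMINARIES

Fix a known finite signature with $s$ predicate symbols, each of arity at most $a$. Constants are function symbols of arity 0, and a term is *functional* if it is not a variable. Throughout, a *clause* is a universally quantified definite Horn clause $B\to b$, where $B$ is a finite set of atoms and $b$ is an atom. A *Horn expression* is a finite conjunction of clauses.

We write $\mathrm{Terms}(\cdot)$ for the set of terms occurring in an object, subterms included, and $\mathrm{Atoms}(D)$ for the set of atoms whose arguments lie in $D$. A *renaming* is a substitution that permutes the variables.

Let $E$ be a set of equations between terms of a clause $C$. A solution $\theta$ of $E$ is a *most general unifier* (mgu) if every solution has the form $\theta\rho$ on the variables of $C$, for some substitution $\rho$. Any two mgus are instances of each other, so $E$ determines $C\theta$ up to renaming.

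### 2.1. Closed Expressions and Diagrams

A *derivation* of $A\to b$ from $T$ is a finite directed acyclic graph of atoms whose only sink is $b$. Each of its atoms either belongs to $A$, or is the conclusion of an instance of a clause of $T$ whose antecedent is the set of its predecessors. A derivation is *minimal* if no proper subgraph is a derivation of the same clause.

**Definition 2.1** ([3]). $T$ is *closed* if, for every clause $A\to b$, every minimal derivation of $A\to b$ from $T$ has all its terms in $\mathrm{Terms}(A\to b)$.

An expression is *range restricted* if $\mathrm{Terms}(b)\subseteq\mathrm{Terms}(B)$ for all its clauses $B\to b$. It is *constrained* if the reverse inclusion holds for all its clauses. Both kinds are closed: by induction along a minimal derivation of $A\to b$, all terms lie in $\mathrm{Terms}(A)$ in the first case and in $\mathrm{Terms}(b)$ in the second.

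**Definition 2.2.** A *diagram* is a pair $X=(D,A)$, where $D$ is a finite set of terms closed under subterms and $A\subseteq\mathrm{Atoms}(D)$. A *violation* of a Horn expression in $X$ is an instance $B\to b$ of one of its clauses such that
$$B\subseteq A\qquad\text{and}\qquad b\in\mathrm{Atoms}(D)\setminus A.$$
For the target expression $T$, put
$$\mathrm{rhs}(X)=\{\,b\in\mathrm{Atoms}(D)\setminus A \;:\; T\models A\to b\,\}.$$

The proof of the main theorem uses closedness only through the following lemma.

**Lemma 2.1.** *Let $T$ be closed. The conclusion of any violation of $T$ in $X$ belongs to $\mathrm{rhs}(X)$. Conversely, if $\mathrm{rhs}(X)\neq\emptyset$, then $X$ has a violation of $T$.*

*Proof.* The first statement holds because a clause entails its instances.

For the second, let $X=(D,A)$ and $b\in\mathrm{rhs}(X)$. Consider the interpretation whose domain is the set of all terms, whose function symbols act syntactically, and whose true atoms are those obtainable from $A$ by forward chaining with $T$. It is a model of $T$ and satisfies $A$ under the identity assignment. Hence forward chaining produces $b$. So $A\to b$ has a derivation, and therefore a minimal one, whose terms lie in $D$ by closedness.

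Order this derivation topologically and take its first atom outside $A$. There is one, since $b\notin A$. This atom and its predecessors form a violation. ∎

### 2.2. The Learning Model

A membership query presents a clause $C$ and is told whether $T\models C$. An equivalence query presents a Horn expression $H$. The answer is "Yes" if $H$ is logically equivalent to $T$. Otherwise it is a *counterexample*, a clause entailed by exactly one of the two. The learner can compute $\mathrm{rhs}(D,A)$ with one membership query for each atom of $\mathrm{Atoms}(D)\setminus A$.

We use the parameters of [3]. The target has $m$ clauses, each with at most $k$ variables and at most $t$ distinct terms, where $k\le t$. Counterexamples have at most $e_t$ distinct terms. In the bounds we take $m,t,e_t\ge1$. The learner need not know these numbers.

## 3. THE ALGORITHM

The learner keeps a sequence $S$ of diagrams $(D_1,A_1),(D_2,A_2),\ldots$

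**Algorithm 1 (The Learning Algorithm).**

1. Start with $S$ empty.
2. Let $H$ consist of the clauses $A_i\to b$ with $(D_i,A_i)$ in $S$ and $b\in\mathrm{rhs}(D_i,A_i)$. Ask an equivalence query, and return $H$ if the answer is "Yes".
3. Apply Algorithm 2 to the counterexample, obtaining a diagram $(D,A)$.
4. Find the least $i$ for which some renaming $\rho$ with $D\rho=D_i$ satisfies
   - (i) $\mathrm{rhs}(D_i,\,A_i\cap A\rho)\neq\emptyset$, and
   - (ii) $A_i\not\subseteq A\rho$.
5. If there is such an $i$, replace $A_i$ by $A_i\cap A\rho$. Otherwise append $(D,A)$ to $S$.
6. Go to line 2.

A *round* is one execution of lines 2–5. By construction $T\models H$, so every counterexample is entailed by $T$ and not by $H$.

### 3.1. Minimising the counterexample

View a set of terms closed under subterms as a graph. Its *nodes* are the terms, and each functional term $v=f(v_1,\ldots,v_r)$ contributes one *link* $\langle v,f,v_1,\ldots,v_r\rangle$. The atoms of a diagram are then predicate symbols applied to nodes.

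Deleting a link removes nothing else. Deleting a node also removes the links and atoms in which that node appears directly. We write $X-z$ for the result of deleting the node or link $z$ from $X$.

To read $X-z$ as a diagram, give each node without a link of its own a separate variable, and build the remaining terms from the links. Distinct nodes receive distinct terms, since substituting the former terms for these variables restores the former term at every node. So $X-z$ is a diagram whose graph is exactly what survived the deletion.

**Algorithm 2 (The Minimisation Procedure).**

1. Given the counterexample $A_0\to b_0$, set $X=(\mathrm{Terms}(A_0\to b_0),\,A_0)$.
2. While $X$ has a violation of $H$, add its conclusion to the atoms of $X$.
3. Go once through the nodes and links $z$ of $X$, in any order. If $z$ is still present and $\mathrm{rhs}(X-z)\ne\emptyset$, replace $X$ by $X-z$.
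4. Return $X$.

Line 2 is the forward chaining of [3, Algorithm 2]. As there, it is carried out by *subsumption tests*. A test asks whether a given clause of $H$ has an instance with a given conclusion and with antecedent contained in the current set of atoms.

**Example 3.1.** Let $T$ be $p(x,f(y))\to q(y)$, and let the first counterexample be
$$p(g(c),f(d)),\ r(c),\ r(d)\ \to\ q(d).$$
Minimisation removes the node $c$ and every link except that of $f(d)$. What remains is
$$D_1=\{x,y,f(y)\},\qquad A_1=\{p(x,f(y)),\,r(y)\}.$$
Suppose the next counterexample is $p(u,f(v)),\,r(u)\to q(v)$. Nothing can be deleted from its diagram. Renaming $u,v$ to $x,y$ and intersecting gives $A_1=\{p(x,f(y))\}$, so that $H=T$.

## 4. PROOF OF CORRECTNESS

Fix a closed target $T$. We define a finite set $U(T)$ of instances of its clauses, and show that different entries of $S$ have different members of $U(T)$ as violations.

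### 4.1. Transforming the target expression

**Definition 4.1.** $U(T)$ is the set of clauses $C\theta$, taken up to renaming, where $C$ is a clause of $T$ and $\theta$ is an mgu of some set of equations between terms of $C$. Put $m'=|U(T)|$.

Such a $\theta$ is also an mgu of all the equations between terms of $C$ that it solves, and these describe a partition of $\mathrm{Terms}(C)$. Thus $U(T)$ is the transformation of [3] with its inequalities erased and its repetitions removed. In particular, our $m'$ is at most the $m'$ of that paper.

**Lemma 4.1.** $m'\le mt^k$.

*Proof.* Let $\theta$ be an mgu of a set $E$ of equations between terms of $C$. For each variable $x$ of $C$, choose $r(x)\in\mathrm{Terms}(C)$ with $r(x)\theta=x\theta$. Take a functional term if possible, and otherwise the first eligible variable in a fixed order. Then $\theta$ solves the system $E_r$ of equations $x=r(x)$.

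Let $\tau$ be any solution of $E_r$. We show that $u\theta=v\theta$ implies $u\tau=v\tau$ for all $u,v\in\mathrm{Terms}(C)$, by induction on the depth of $u\theta$. If $u$ is a variable, replace it by $r(u)$, and do the same for $v$. This changes no value under $\theta$ or $\tau$. Now either $u$ and $v$ are the same variable, or they have the same outer function symbol and their arguments agree under $\theta$. In the second case, apply the induction hypothesis to the arguments.

Hence $\tau$ solves $E$ and factors through $\theta$. So $\theta$ is an mgu of $E_r$, and $r$ determines $C\theta$ up to renaming. There are at most $t^k$ choices of $r$. ∎

### 4.2. Properties of minimised counterexamples

An instance $C\theta$ with terms in $D$ gives a map $h(u)=u\theta$ from $\mathrm{Terms}(C)$ to $D$ that carries links to links. Conversely, every such map comes from a substitution, namely its restriction to the variables of $C$. We may therefore describe violations by these maps. Say that $h$ *uses* the images of the nodes and links of $\mathrm{Terms}(C)$.

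A deletion does not change which atoms hold on the surviving nodes. Hence, for any Horn expression:

> $(\ast)$ The violations in $X-z$ are exactly the violations in $X$ that do not use $z$.

**Lemma 4.2.** *Let $X=(D,A)$ be returned by Algorithm 2. Then:*

1. *$X$ has a violation of $T$ and no violation of $H$.*
2. *Every violation $K$ of $T$ in $X$ satisfies $\mathrm{Terms}(K)=D$ and $K\in U(T)$.*
3. *$D$ has at most $t$ terms, of which at most $k$ are variables.*

*Proof.* Each atom $b$ added in line 2 satisfies $H\models A_0\to b$, so $b_0$ is never added. After line 2, therefore, $b_0\in\mathrm{rhs}(X)$ and $X$ has no violation of $H$. Line 3 keeps $\mathrm{rhs}(X)$ nonempty, and by $(\ast)$ it creates no violation. Part 1 follows by Lemma 2.1.

Let $K=C\theta$ be a violation of $T$ in the final diagram, with map $h$. Then $h$ uses every remaining node and link $z$. Otherwise, by $(\ast)$, $h$ would have been a violation in the diagram tested when the deletion of $z$ was tried. By Lemma 2.1 that deletion would have been accepted.

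Since every node is used, $D=\{u\theta: u\in\mathrm{Terms}(C)\}$. This gives $\mathrm{Terms}(K)=D$. It also gives part 3, because $u\theta$ can be a variable only if $u$ is one.

Finally, let $E$ consist of all equations between terms of $C$ that $\theta$ solves, and let $\tau$ be any solution of $E$. Then $g(u\theta)=u\tau$ is a well-defined function on $D$. If $w=f(w_1,\ldots,w_r)\in D$, then the link of $w$ is used, so $C$ has a term $f(u_1,\ldots,u_r)$ with $u_l\theta=w_l$ for each $l$. Therefore
$$g(w)=f(u_1\tau,\ldots,u_r\tau)=f(g(w_1),\ldots,g(w_r)).$$
Thus $g$ is the action of a substitution $\rho$, and $\tau=\theta\rho$ on the variables of $C$. So $\theta$ is an mgu of $E$, and $K\in U(T)$. ∎

### 4.3. Properties of the sequence $S$

Each round *files* one diagram at one position of $S$. This is $(D\rho,A\rho)$ at position $i$ if $A_i$ is replaced, and $(D,A)$ at the new position otherwise. Lemma 4.2 is unaffected by renaming, so it holds for every filed diagram, with $H$ the hypothesis of that round.

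All diagrams filed at position $j$ have the term set $D_j$. At any time, $A_j$ is the intersection of the sets of atoms of the diagrams filed there so far.

**Lemma 4.3.** *Every entry $(D_j,A_j)$ of $S$ has a violation of $T$. Each such violation $K$ is also a violation in some diagram filed at $j$. In particular, $\mathrm{Terms}(K)=D_j$ and $K\in U(T)$.*

*Proof.* An appended entry has a violation by Lemma 4.2, and a replaced entry has one by condition (i) and Lemma 2.1. If $K=(B\to b)$ is a violation in $(D_j,A_j)$, then every diagram filed at $j$ contains $B$, and at least one omits $b$. Apply Lemma 4.2 to that diagram. ∎

**Lemma 4.4.** *$S$ never has more than $m'$ entries.*

*Proof.* Suppose it has more. By Lemma 4.3 there are positions $i<j$, a clause $K=(B\to b)$ and a renaming $\rho$ such that $K$ is a violation of $T$ at position $j$ and $K\rho$ is one at position $i$. By the same lemma,
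$$D_j\rho=\mathrm{Terms}(K\rho)=D_i,$$
and $K$ is a violation in some diagram $(D_j,A)$ filed at $j$.

Consider the round in which $(D_j,A)$ was filed. Position $i$ already existed, and it held a diagram $(D_i,A')$ with $A'\supseteq A_i\supseteq B\rho$. Hence
$$B\rho\subseteq A'\cap A\rho\qquad\text{and}\qquad b\rho\notin A\rho.$$
So $K\rho$ is a violation in $(D_i,A'\cap A\rho)$, and $b\rho\in\mathrm{rhs}(D_i,A'\cap A\rho)$. This is condition (i).

Condition (ii) held as well. If $A'\subseteq A\rho$, then $b\rho\in\mathrm{rhs}(D_i,A')$, so $A'\to b\rho$ was a clause of $H$. That clause would be a violation of $H$ in $(D_j\rho,A\rho)$, contrary to Lemma 4.2.

Line 4 considers all renamings of the minimised counterexample, so it would have selected a position no later than $i$. This contradicts the filing at $j$. ∎

### 4.4. Deriving the complexity bounds

**Theorem 4.1.** *For every closed definite Horn expression $T$, Algorithm 1 returns an expression equivalent to $T$. It asks $O(m'st^a)$ equivalence queries and*
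$$O\!\left(m's^2t^ae_t^{a+1}+m'^2s^2t^{2a}\,k!\right)$$
*membership queries. With subsumption tests counted as single steps, its running time is polynomial in $m'+s+t^k+t^a+e_t^a$.*

*Proof.* By Lemma 4.2, an entry of $S$ starts with at most $st^a$ atoms. By condition (ii), each replacement removes at least one. Lemma 4.4 therefore limits the number of rounds to $m'(st^a+1)$. So the algorithm stops, after one more equivalence query, and it stops only on the answer "Yes".

The membership queries of one round are as follows.

- Minimisation tries at most $2e_t$ deletions, each costing at most $se_t^a$ queries.
- Line 4 examines at most $m'$ entries. A renaming with $D\rho=D_i$ matters only through the bijection it induces between the variables of $D$ and those of $D_i$. So there are at most $k!$ candidates per entry, each costing at most $st^a$ queries.
- Updating $H$ for the one changed entry costs at most $st^a$ queries.

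Multiplying by the number of rounds gives the stated bound.

For the running time, store terms as graphs. Line 2 of Algorithm 2 adds at most $se_t^a$ atoms. Each search for an atom to add needs at most one subsumption test for each of the at most $se_t^a$ candidate atoms and each of the at most $m'st^a$ clauses of $H$. The remaining work consists of the deletions, renamings, intersections and queries counted above, performed on objects of polynomial size. ∎

Since $k!\le t^k$, these bounds imply those of [3, Theorem 4.1]. Lemma 4.1 expresses them in terms of $m$.

**Corollary 4.1.** *Closed definite Horn expressions, and in particular range restricted expressions and constrained expressions, are learnable with $O(mst^{a+k})$ equivalence queries and $O(ms^2t^{a+k}e_t^{a+1}+m^2s^2t^{2a+2k}k!)$ membership queries.*

*A note on running time.* The algorithm of [3] also makes subsumption tests against the unminimised counterexample, and its stated time bound includes no cost for them. One test can encode the search for a $k$-clique in a graph with $e_t$ vertices. We therefore read that bound as counting each test as one step, and Theorem 4.1 makes this convention explicit. Clauses of $H$ have at most $k$ variables, so a test can be performed by trying $e_t^k$ substitutions. With all work charged, our running time is polynomial in $m'+s+t^k+t^a+e_t^a+e_t^k$.

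## 5. CONCLUSIONS

Renaming and intersection suffice to combine minimised counterexamples when learning closed Horn expressions. The table compares the resulting query bounds with earlier ones. Its first row is as reported in [3].

| Source | Class | Equivalence queries | Membership queries |
|---|---|---|---|
| [7] | range restricted | $O(mst^{t+a})$ | $O(ms^2t^{t+a}e_t^{a+1}+m^2s^2t^{3t+2a})$ |
| [3] | closed | $O(mst^{k+a})$ | $O(ms^2t^{k+a}e_t^{a+1}+m^2s^2t^{3k+2a})$ |
| This paper | closed | $O(mst^{k+a})$ | $O(ms^2t^{k+a}e_t^{a+1}+m^2s^2t^{2k+2a}k!)$ |

The numerical gain is modest, and the main gain is in the proof. Stored terms are never generalised, so least general generalisations and their matchings are not needed. Consequents are recomputed from antecedents, so there is no need to prove that each operation preserves a complete set of them. The two kinds of minimisation step are handled together by the observation $(\ast)$.

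Related later work has taken other directions. Arias and Balcázar [2] gave a simpler validation of the propositional algorithm through canonical bases. Arias, Khardon and Maloberti [4] developed the function-free algorithm into a practical system, and Selman and Fern [9] studied additional types of query. Like those of [3], our bounds are exponential in the number of variables, and the present argument does not decide whether this is necessary.
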